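# A short proof of the longest-interval theorem for discrete-time $h_\infty$ state-feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Antunes and Hespanha states that, when the state of a discrete-time linear plant is sampled on a periodic schedule, the optimal closed-loop $h_\infty$ norm equals that of evenly spaced sampling at the schedule's longest interval. We give a self-contained proof of about a page, based on least squares. It uses no Riccati equation and no result from $h_\infty$ control or game theory. It applies to every stabilizable plant and every schedule with bounded intervals, periodic or not. For completeness we also derive, under the original assumptions, the $h_2$ optimality of periodic schedules whose intervals are as equal as possible.

## I. Introduction

A controller that shares a network or a processor may be able to act at every time step while receiving the state only occasionally. Antunes and Hespanha [1] asked how the samples should then be placed for a given average rate. They concluded that even spacing is best in both the $h_2$ and the $h_\infty$ sense whenever the average interval is an integer.

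In the $h_2$ case this follows quickly from a classical cost formula. The difficult part of [1] is its Theorem 3: the optimal $h_\infty$ norm of a periodic schedule equals that of evenly spaced sampling at its longest interval $\bar\tau$. That theorem is the subject of this note.

Our proof compares the actual controller with a fictitious one, which knows the entire disturbance in advance but must stay idle for the first $\bar\tau$ steps. Let $\rho_{\bar\tau}$ be the best gain of the fictitious controller. For a stabilizable plant and a schedule with longest interval $\bar\tau<\infty$, we show that:

1. No controller has gain below $\rho_{\bar\tau}$, because a disturbance that starts with the longest interval goes unnoticed for $\bar\tau$ steps.
2. Every gain bound above $\rho_{\bar\tau}$ is met by solving one least-squares problem at each sample and applying its solution until the next sample.

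The optimal norm is therefore $\rho_{\bar\tau}$, which depends on the schedule only through $\bar\tau$.

Earlier treatments need more machinery. The proof in [1] relies on the game Riccati equation [2], on a characterization of the evenly spaced case taken from earlier work, on four lemmas, and on a disturbance policy defined in five cases. Mirkin [3] proved the optimality of uniform sampling for continuous-time output feedback, by lifting a parametrization of all suboptimal controllers. His controllers need not know the schedule in advance, and a discrete-time extension is discussed in [1]. Both routes start from the solution of the standard, unsampled problem. The proof below does not.

Its ingredients have precedents. Solving an open-loop game between samples is Başar's approach to sampled measurements [4], [2], where, to my recollection, the role of the longest interval already appears in continuous time. The sup–inf value of a controller that knows the disturbance was used by Tadmor [5] and Stoorvogel [6] to construct Riccati solutions. The formula for the optimal norm resembles Arveson's distance formula [7], and nest algebras have been applied to multirate control in [8]. None of these results is invoked. The contribution here is to let one noncausal cost supply both the lower bound and the storage function, which makes the Riccati theory unnecessary.

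Section II fixes the setting. Section III records the $h_2$ results by standard arguments. Section IV, which is independent of Section III, proves the main theorem. Examples and conclusions follow in Sections V and VI, and two auxiliary proofs are in the appendix. Statement numbers in [1] refer to its arXiv version.

## II. Problem formulation and problem statement

The plant is the finite-dimensional system

$$x_{t+1}=Ax_t+Bu_t+B_1w_t,\qquad z_t=Cx_t+Du_t,\qquad t\ge 0. \tag{1}$$

Throughout, $(A,B)$ is stabilizable. The stronger hypotheses of [1], listed next, are not needed for the main theorem.

**Assumption 1.** $B_1=I$, $C^\top D=0$, $R:=D^\top D>0$, $(A,B)$ is controllable and $(A,C)$ is observable.

A *schedule* $\mathcal T$ is a sequence of integer sampling times $0=s_0<s_1<\cdots$ whose intervals $\tau_\ell=s_{\ell+1}-s_\ell$ are bounded. We write $\bar\tau=\max_\ell\tau_\ell$. The schedule is *periodic* if it repeats a list $(\tau_0,\dots,\tau_{m-1})$. It then has period $h=\tau_0+\dots+\tau_{m-1}$, average interval $h/m$ and average rate $m/h$. It is *evenly spaced* if all intervals are equal.

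A *policy* chooses each $u_t$ as a function of the samples $\{x_{s_\ell}:s_\ell\le t\}$. These functions may be nonlinear and may depend on $t$.

For the $h_2$ problem, $x_0=0$ and the $w_t$ are independent and identically distributed, with mean zero and covariance $W$. The cost $J_2$ of a schedule is the infimum, over measurable policies, of

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|z_t|^2, \tag{2}$$

where $|\cdot|$ is the Euclidean norm.

For the $h_\infty$ problem, let $\ell_2$ be the Hilbert space of sequences with $\|w\|^2=\sum_{t\ge0}|w_t|^2<\infty$. A policy *achieves* $\gamma\ge0$ if

$$\|z\|\le\gamma\|w\|\quad\text{for all }w\in\ell_2\text{ when }x_0=0. \tag{3}$$

In [1] the disturbance is generated by a causal policy. This does not change (3), since every such policy produces a sequence and every sequence is such a policy.

Let $\gamma_{\mathcal T}$ be the infimum of the values achievable under $\mathcal T$, and write $\gamma_k$ for this number when all intervals equal $k$. The problem is to determine how $J_2$ and $\gamma_{\mathcal T}$ depend on the schedule.

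## III. Main results for $h_2$ control

We use the following textbook fact [9, Sec. 4.1]. Under Assumption 1, the equation

$$P=A^\top PA+C^\top C-A^\top PB(R+B^\top PB)^{-1}B^\top PA$$

has a unique positive definite solution. With $S=R+B^\top PB$ and $K=-S^{-1}B^\top PA$, the matrix $A+BK$ has spectral radius less than one.

Put $Z=K^\top SK$ and

$$c_a=\sum_{i=0}^{a-1}\operatorname{tr}\big(ZA^iW(A^\top)^i\big),\qquad \beta(\tau)=\sum_{a=0}^{\tau-1}c_a. \tag{4}$$

The number $c_a$ is the cost of acting on a sample that is $a$ steps old. The traces are nonnegative, so $0=c_0\le c_1\le\cdots$. In particular $\beta$ is convex, which is Theorem 1 of [1].

**Proposition 1.** Under Assumption 1, a periodic schedule has cost

$$J_2=\operatorname{tr}(PW)+\frac1h\sum_{\ell=0}^{m-1}\beta(\tau_\ell). \tag{5}$$

The appendix contains the standard derivation.

**Theorem 1.** Let Assumption 1 hold, and consider a periodic schedule with average rate $r=m/h$. Put $p=\lfloor h/m\rfloor$.

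(i) If $0\le d\le\tau_i-\tau_j$, moving $d$ steps from interval $i$ to interval $j$ does not increase $J_2$.

(ii) We have

$$J_2\ge\operatorname{tr}(PW)+r\beta(p)+(1-rp)c_p, \tag{6}$$

with equality if every interval is $p$ or $p+1$. If $c_{p-1}<c_p<c_{p+1}$, equality holds only in that case.

*Proof.* The move in (i) replaces the terms $c_{\tau_i-d},\dots,c_{\tau_i-1}$ of (5) by $c_{\tau_j},\dots,c_{\tau_j+d-1}$, which are no larger.

For (ii), monotonicity of $c_a$ gives $\beta(\tau)\ge\beta(p)+(\tau-p)c_p$. Equality holds for $\tau\in\{p,p+1\}$, and for no other $\tau$ if $c_{p-1}<c_p<c_{p+1}$. Sum over the $m$ intervals and divide by $h$. ∎

The bound (6) depends on the schedule only through $r$. Hence intervals that are as equal as possible are optimal for their rate, and even spacing is optimal when $h/m$ is an integer. Corollary 1 of [1] asserts uniqueness as soon as $\beta$ is strictly increasing. Section V shows that this condition is not sufficient.

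## IV. Main results for $h_\infty$ control

Fix $k\ge0$, an initial state $x_0=x$, the first $k$ inputs $U=(u_0,\dots,u_{k-1})$ and a disturbance $w\in\ell_2$. The least output energy left to a controller that knows $w$ is

$$q_k(x,U,w)=\inf_{u_k,u_{k+1},\dots}\|z\|^2, \tag{7}$$

where the remaining inputs range over all sequences. For $k=0$ we write $q_0(x,w)$. The gain of the fictitious controller of Section I is

$$\rho_k=\sup_{\|w\|\le1}\sqrt{q_k(0,0,w)}. \tag{8}$$

Forcing more inputs to vanish cannot lower the infimum, so $\rho_k\le\rho_{k+1}$.

Two more facts are immediate from (7). For $U=(u_0,\dots,u_{n-1})$ and $0\le k\le n$,

$$q_0(x,w)=\inf_U q_n(x,U,w), \tag{9}$$

$$q_n(x,U,w)\ge\sum_{t<k}|z_t|^2+q_0\big(x_k,(w_k,w_{k+1},\dots)\big). \tag{10}$$

The right side of (10) is the infimum obtained when $u_k,\dots,u_{n-1}$ are also left free.

**Lemma 1.** For each $n\ge1$ there are bounded linear maps $L,G,H$ into $\ell_2$ such that

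$$q_n(x,U,w)=\|Lx+GU+Hw\|^2 .$$

In particular, $\rho_n=\|H\|<\infty$.

The proof, a single orthogonal projection, is in the appendix. The next result contains Theorem 3 of [1].

**Theorem 2.** Let $(A,B)$ be stabilizable and let $\mathcal T$ be a schedule, periodic or not, with longest interval $\bar\tau<\infty$. Then

$$\gamma_{\mathcal T}=\rho_{\bar\tau}=\gamma_{\bar\tau}.$$

*Proof.* Put $n=\bar\tau$. It suffices to prove $\gamma_{\mathcal T}=\rho_n$, since the second equality is the first one applied to evenly spaced sampling.

*Lower bound.* Suppose that a policy achieves $\gamma$. Choose $\ell$ with $\tau_\ell=n$, and let $w\in\ell_2$. Run the closed loop twice from $x_0=0$: first with no disturbance, and then with $w$ delayed by $s_\ell$ steps. The states agree up to and including time $s_\ell$, so the inputs agree at all times before $s_\ell+n$. By (3), the first output is zero and the second has norm at most $\gamma\|w\|$.

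Subtract the first run from the second and restart the clock at $s_\ell$. This gives a trajectory of (1) with zero initial state, disturbance $w$, first $n$ inputs zero, and output norm at most $\gamma\|w\|$. Hence $\rho_n\le\gamma$.

*Upper bound.* Take $L,G,H$ from Lemma 1, let $\gamma>\rho_n=\|H\|$, and define

$$V(x)=\sup_{w\in\ell_2}\big[q_0(x,w)-\gamma^2\|w\|^2\big].$$

Taking $w=0$ shows that $V\ge0$. Also $V(0)=0$, because $q_0(0,w)\le q_n(0,0,w)\le\gamma^2\|w\|^2$.

Fix $x$. We construct a saddle point of

$$f(U,w)=q_n(x,U,w)-\gamma^2\|w\|^2=\|Lx+GU+Hw\|^2-\gamma^2\|w\|^2 .$$

Let $\Pi$ project orthogonally onto the orthogonal complement of the finite-dimensional range of $G$. Since $\|H^*\Pi H\|<\gamma^2$, there is a unique $\hat w\in\ell_2$ with

$$\gamma^2\hat w=H^*\Pi(Lx+H\hat w).$$

Let $\hat U$ be the least-norm minimizer of $f(\cdot,\hat w)$. The residual of this least-squares problem is

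$$e:=Lx+G\hat U+H\hat w=\Pi(Lx+H\hat w),$$

so $H^*e=\gamma^2\hat w$. The cross terms therefore cancel when we expand around $\hat w$. For every $v\in\ell_2$,

$$f(\hat U,\hat w+v)=f(\hat U,\hat w)+\|Hv\|^2-\gamma^2\|v\|^2\le f(\hat U,\hat w).$$

Thus $\inf_Uf(U,w)\le f(\hat U,w)\le f(\hat U,\hat w)$ for all $w$, with equalities at $w=\hat w$. By (9), $V(x)=\sup_w\inf_U f(U,w)$. So $V(x)=f(\hat U,\hat w)$ is finite, and

$$q_n(x,\hat U,w)-\gamma^2\|w\|^2\le V(x)\quad\text{for all }w\in\ell_2. \tag{11}$$

Now apply the inputs $\hat U$ from $x_0=x$, and let $k\le n$. Insert (10) into (11) and take the supremum over $(w_k,w_{k+1},\dots)$, which affects neither $x_k$ nor $z_0,\dots,z_{k-1}$. For all $w_0,\dots,w_{k-1}$ we obtain

$$\sum_{t<k}\big(|z_t|^2-\gamma^2|w_t|^2\big)+V(x_k)\le V(x_0). \tag{12}$$

Consider the policy that, at each time $s_\ell$, computes $\hat U$ for $x=x_{s_\ell}$ and applies its first $\tau_\ell\le n$ entries. It uses only sampled states. By time invariance, (12) holds on every sampling interval. Adding these inequalities over the first $N$ intervals, using $V\ge0$ and letting $N\to\infty$ gives

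$$\|z\|^2\le\gamma^2\|w\|^2+V(x_0). \tag{13}$$

Since $V(0)=0$, the policy achieves $\gamma$. As $\gamma>\rho_n$ was arbitrary, $\gamma_{\mathcal T}\le\rho_n$. ∎

In particular, $\gamma_k=\rho_k$ is nondecreasing in $k$, and the optimal schedules can be read off.

**Corollary 1.** Let $(A,B)$ be stabilizable, let $h\ge m\ge1$ be integers, and put $\tilde h=\lceil h/m\rceil$.

(i) Among periodic schedules with average interval $h/m$, the least value of $\gamma_{\mathcal T}$ is $\gamma_{\tilde h}$. Every such schedule with $\bar\tau\le\tilde h$ attains it. In particular, even spacing is optimal when $h/m$ is an integer.

(ii) If $\gamma_{\tilde h}<\gamma_{\tilde h+1}$, these are the only optimal schedules. Moreover, even spacing with interval $\tilde h$ is then the unique schedule of least rate among all periodic schedules with $\gamma_{\mathcal T}\le\gamma_{\tilde h}$.

*Proof.* The longest interval is at least the average, so $\bar\tau\ge\tilde h$. Equality holds when $h$ is split into $m$ parts as evenly as possible. Theorem 2 and monotonicity give (i).

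If $\gamma_{\tilde h}<\gamma_{\tilde h+1}$, then $\gamma_{\mathcal T}\le\gamma_{\tilde h}$ forces every interval to be at most $\tilde h$. The rate is then at least $1/\tilde h$, with equality only if every interval equals $\tilde h$. ∎

This recovers Corollary 3 of [1], whose strictness condition is printed there with the inequalities reversed.

**Remark 1.** Both $\hat w$ and $\hat U$ are linear in $x$. The policy in the proof therefore has the form $u_{s_\ell+a}=K_ax_{s_\ell}$ for $0\le a<\tau_\ell$, with gains that depend only on the plant, $\gamma$ and $n$. The same gains give (13) for every schedule with intervals at most $n$. Under Assumption 1, inequalities (13) and (15) below show that the state is square-summable for every $x_0$ and every $w\in\ell_2$.

## V. Numerical examples

Formula (8) can sometimes be evaluated by hand. Take $x_{t+1}=x_t+u_t+w_t$ and $z_t=x_t$. Here $D=0$, a case covered by Theorem 2 but not by [1]. The inputs $u_t=-x_t-w_t$ for $t\ge k$ make $x_t=0$ for $t>k$, so

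$$q_k(0,0,w)=\sum_{t=1}^k(w_0+\dots+w_{t-1})^2 .$$

Hence $\gamma_k$ is the spectral norm of the $k\times k$ lower triangular matrix of ones, which has the known value $1/\big(2\sin\frac{\pi}{4k+2}\big)$. The three schedules below all have rate $1/3$.

| Intervals | $(3,3)$ | $(2,4)$ | $(1,5)$ |
|---|---|---|---|
| $\gamma_{\mathcal T}$ | 2.247 | 2.879 | 3.513 |

The second example concerns uniqueness in the $h_2$ problem. Under Assumption 1, take

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C^\top C=W=I,\qquad R=1.$$

Then $P=\operatorname{diag}(1,\sqrt3)$, $Z=\operatorname{diag}(0,2-\sqrt3)$ and $ZA=0$. By (4), $\beta(\tau)=(2-\sqrt3)(\tau-1)$, which is strictly increasing. Yet by (5) the schedules $(1,3)$ and $(2,2)$ have the same cost.

## VI. Conclusions

For a stabilizable discrete-time plant whose state is sampled at bounded intervals, the optimal $h_\infty$ norm equals the gain of a controller that knows the disturbance but is idle for the length of the longest interval. The longest-interval theorem of [1] follows at once. The proof consists of comparing two closed-loop runs, constructing one quadratic saddle point and adding the resulting inequalities. It needs neither periodicity, nor observability, nor a positive definite input weight.

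## Appendix

### Proof of Proposition 1

Consider a policy for which (2) is finite. Since $|z_t|^2=|Cx_t|^2+u_t^\top Ru_t$ and $R>0$, every $u_t$, and hence every $x_t$, has a finite second moment. Write $|y|_S^2=y^\top Sy$. The equation for $P$ gives

$$\mathbb E\big[|z_t|^2+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t\big]=\operatorname{tr}(PW)+\mathbb E|u_t-Kx_t|_S^2 .$$

For $s_\ell\le t<s_{\ell+1}$, let $a(t)=t-s_\ell$ and split the state as

$$x_t=\hat x_t+e_t,\qquad e_t=\sum_{i=0}^{a(t)-1}A^iw_{t-1-i}.$$

Here $\hat x_t$ is the disturbance-free prediction from $x_{s_\ell}$ and the inputs applied since. Both $\hat x_t$ and $u_t$ are functions of the samples, hence of $w_0,\dots,w_{s_\ell-1}$. They are therefore independent of the zero-mean vector $e_t$, and $\mathbb E|Ke_t|_S^2=c_{a(t)}$. Summing over $t$ yields

$$\sum_{t<T}\mathbb E|z_t|^2+\mathbb E[x_T^\top Px_T]=\sum_{t<T}\big(\operatorname{tr}(PW)+c_{a(t)}\big)+\sum_{t<T}\mathbb E|u_t-K\hat x_t|_S^2. \tag{14}$$

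The first sum on the right, divided by $T$, tends to the right side of (5).

Observability and $R>0$ give a constant $\kappa$ such that every trajectory satisfies

$$|x_t|^2\le\kappa\sum_{i=t}^{t+n_x-1}\big(|z_i|^2+|w_i|^2\big), \tag{15}$$

where $n_x$ is the state dimension. Thus $\sum_{t<T}\mathbb E|x_t|^2=O(T)$, and $\mathbb E[x_T^\top Px_T]$ is bounded along a subsequence. Dividing (14) by $T$ along that subsequence shows that (2) is at least the right side of (5).

For the policy $u_t=K\hat x_t$, the state obeys $x_{t+1}=(A+BK)x_t-BKe_t+w_t$ and has bounded second moments. So (14) applies, its last sum vanishes, and the average in (2) converges to the right side of (5). ∎

### Proof of Lemma 1

Choose $F$ such that $A+BF$ has spectral radius less than one. Let $z^\circ(x,U,w)$ be the output obtained with $u_t=Fx_t$ for $t\ge n$. The powers of $A+BF$ decay geometrically, so $z^\circ$ is a bounded linear map into $\ell_2$.

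Let $\mathcal N$ be the subspace of square-summable outputs that can be produced when $(x,U,w)=0$. By linearity, the square-summable outputs competing in (7) form the set $z^\circ(x,U,w)+\mathcal N$. Hence $q_n(x,U,w)$ is the squared norm of the orthogonal projection of $z^\circ(x,U,w)$ onto $\mathcal N^\perp$, whether or not $\mathcal N$ is closed. This projection is a bounded linear function of $(x,U,w)$, which we write as $Lx+GU+Hw$. ∎
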